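\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DM}{D^{\mathrm M}}
\newcommand{\msc}{m^{\mathrm{sc}}}

\begin{document}

\title{A Quantum Stein's Lemma for PAC Learning}
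\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In binary classification with quantum labels, each classical instance comes with a single copy of one of two known states $\sigma_0,\sigma_1$. Existing strategies for this model measure the labels one at a time, and it was open how the sample complexity depends on the two states.

We determine the leading term of the realizable sample complexity, including its constant, for every concept class of finite VC-dimension and every pair of label states. For the hardest classes of VC-dimension $d$, it is $d\ln(1/\eps)/(\eps D_{\min})$ as the error $\eps$ tends to zero, where $D_{\min}$ is the smaller of the two quantum relative entropies between the labels. For halfspaces in $\mathbb{R}^p$, the factor $d$ becomes $\lfloor p/2\rfloor$. For learners that measure labels individually, even adaptively, the same formulas hold with the measured relative entropy. Hence collective measurements can save an arbitrarily large factor, already for qubit labels. The results also correct a previously claimed $\mathcal{O}(1/\eps)$ bound. The main step is a way of obtaining the benefit of many repetitions of a measurement from one copy of the data.
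\end{abstract}

\maketitle

\section{Introduction}

Quantum learning theory asks how the cost of learning changes when the data are quantum. For classical concepts presented through superposition examples, the sample complexity of probably approximately correct (PAC) learning does not change beyond constant factors \cite{AdW18}. Caro \cite{Car21} introduced a model in which the concept itself has quantum outputs. An example is a pair $(x,\sigma_{f(x)})$, where $x$ is a random classical instance, $f$ is an unknown Boolean function from a class $\cF$, and $\sigma_0,\sigma_1$ are known states. His strategies measure each label separately and pass the noisy bits to a classical learner. The first open question of \cite{Car21} asks how the sample complexity depends on the distinguishability of $\sigma_0$ and $\sigma_1$.

In hypothesis testing, the corresponding question is answered by the quantum Stein's lemma \cite{HP91,ON00}: the value of one copy is the quantum relative entropy. Attaining it requires a collective measurement on many systems that are known to be in the same state. A learner has no such systems. In general no instance occurs twice, and finding out which labels agree is the learning problem itself. We show that a learner can nevertheless extract the full quantum relative entropy from its labels, whatever the concept class and the distribution are.

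\subsection{Main Results}

Let $m(\eps,\delta)$ be the number of examples needed to find, with probability $1-\delta$, a hypothesis that misclassifies at most an $\eps$-fraction of the instances. Let $\msc(\eps,\delta)$ be the same number for \emph{single-copy} learners, which measure the labels one at a time but may do so adaptively. With $D$ the quantum relative entropy, $\DM$ the measured relative entropy, and $1/\infty=0$, set
\begin{equation}\label{eq:weights}
w_b=\frac1{D(\sigma_b\|\sigma_{1-b})},\qquad w^{\mathrm{sc}}_b=\frac1{\DM(\sigma_b\|\sigma_{1-b})}\qquad(b=0,1).
\end{equation}

The class enters through a combinatorial quantity, its \emph{local growth function} $G_w$. If $w_0=w_1$, then $G_w(n)$ is $w_1$ times the logarithm of the largest number of labelings that $\cF$ induces on $n$ points inside one Hamming ball of radius $\ln n$. For unequal weights the count is weighted, see Definition \ref{def:growth}.

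\begin{theorem}\label{thm:main}
Let $\cF$ have finite VC-dimension, let $\sigma_0\ne\sigma_1$ be finite-dimensional states, and let $\delta\in(0,1)$. As $\eps\to0$,
\[
m(\eps,\delta)=\frac{G_w(1/\eps)+o(\ln(1/\eps))}{\eps},\qquad
\msc(\eps,\delta)=\frac{G_{w^{\mathrm{sc}}}(1/\eps)+o(\ln(1/\eps))}{\eps}.
\]
\end{theorem}

The leading term does not depend on $\delta$, so it marks a sharp threshold. Suppose that the labels have the same support, as they do after any amount of depolarizing noise. If $\cF$ has infinite star number (Section \ref{sec:learn}), then $G_w(n)=\Theta(\ln n)$, and the theorem determines both sample complexities up to a factor $1+o(1)$. For all other classes, $\mathcal{O}(1/\eps)$ examples were already known to suffice.

Write $D_{\min}=\min_bD(\sigma_b\|\sigma_{1-b})$.

\begin{corollary}\label{cor:vc}
Let $D_{\min}<\infty$. Every class of VC-dimension $d$ satisfies
\[
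m(\eps,\delta)\le(d+o(1))\frac{\ln(1/\eps)}{\eps D_{\min}},
\]
and equality holds for some such class. For halfspaces in $\mathbb{R}^p$, $p\ge2$,
\[
m(\eps,\delta)=\bigl(\lfloor p/2\rfloor+o(1)\bigr)\frac{\ln(1/\eps)}{\eps D_{\min}}.
\]
\end{corollary}

\begin{corollary}\label{cor:adv}
Let $\cF$ have finite VC-dimension and infinite star number. If $\sigma_0,\sigma_1$ are positive definite and do not commute, then $\liminf_{\eps\to0}\msc(\eps,\delta)/m(\eps,\delta)>1$. This limit inferior is unbounded over pairs of qubit states.
\end{corollary}

\begin{corollary}\label{cor:dich}
The bound $m(\eps,\delta)=\mathcal{O}_{\sigma_0,\sigma_1}\bigl((d+\ln(1/\delta))/\eps\bigr)$ holds for all classes of VC-dimension $d\ge1$ if and only if neither label state has its support contained in that of the other.
\end{corollary}

A bound of this last form is stated in \cite[Section 4.2]{Car21} for all pairs of distinct states. Corollary \ref{cor:dich} identifies the pairs for which it is true, see also Remark \ref{rem:caro}.

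In Theorem \ref{thm:main} the class, the states and $\delta$ are fixed. We make no claim about computational efficiency.

\subsection{Overview of the Proof Strategy}

A small part of the data gives a rough classifier $c$. Among the remaining $n$ examples, $c$ is wrong on an unknown set $A$ of size $k=\mathcal{O}(\ln n)$, and $A$ belongs to a known family of bounded VC-dimension. It suffices to find a set $\hat A$ of similar size that covers as much of $A$ as possible, because false alarms are cheap to remove afterwards.

Classically, one would compare the likelihoods of all candidate sets. In the quantum case, the optimal tests for overlapping candidates do not commute. Moreover, $A$ can in general be recovered only in part, so many candidates are neither accepted nor rejected with high probability, and testing them disturbs the data. We therefore proceed differently, in three steps.

First, a chain rule for the relative entropy gives a \emph{weak} measurement. It finds each point of $A$ with a small constant probability, apart from a number of points that is optimal to leading order. If we could repeat it on independent copies of the data, the outcomes would jointly cover nearly all the other points. But this would multiply the sample size.

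Second, we perform these repetitions only in the analysis. Let $T$ be the part of $A$ found in one of them. By the Sauer--Shelah lemma, $T$ has only $\operatorname{poly}(k)$ possible values given $A$, and also only $\operatorname{poly}(k)$ given the measurement outcome. Using reverse hypercontractivity, we deduce that $T$ has entropy $o(k)$ conditioned on the \emph{one} copy that the learner holds. By strong subadditivity, the same holds jointly for any constant number of repetitions.

Third, we turn this small conditional entropy into a single measurement that finds almost everything the repetitions would have found. This costs an arbitrarily small fraction of the labels.

For the lower bound, we find inside every VC class a regular tree of concepts that accounts for its local growth function. We choose the distribution so that each level of the tree is sampled just below its Stein threshold, and remove the levels one at a time.

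\subsection{Related Work}

The closest work is \cite{Car21}, whose realizable lower bound for pure labels is $\Omega((d+\ln(1/\delta))/\eps)$. More general maps from classical inputs to states are studied in \cite{CL21,FQR24}. The upper bounds there are in terms of the cardinality or the covering numbers of the class and are at least quadratic in $1/\eps$. Das and Magner \cite{DM26} separate entangled from single-copy learners in a different model, in which the hypotheses are measurements and the gap grows with the dimension. Locating anomalous pure states among reference states is studied in \cite{LSM23}.

For commuting labels, our problem is learning with classification noise \cite{AL88}. Massart and N\'ed\'elec \cite{MN06} showed that bounded noise forces a logarithmic factor for rich classes, including halfspaces, and determined the rate for these up to constant factors at a fixed noise level. Class-dependent rates, again up to constants, appear in \cite{Han16b,ZH18}.

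We use several known techniques. The measurement \eqref{eq:BT} is the decoder of Beigi and Tomamichel \cite{BT23}. Bounding prediction errors through the chain rule is classical \cite{YB99}, and a minimax and information-theoretic argument of this kind gives optimal quantum threshold search in \cite[Appendix A]{COPW26}. Smoothing a test by reverse hypercontractivity was introduced for strong converses in \cite{LvHV20} and made quantum in \cite{BDR20}. Here it serves an achievability proof. Analyzing one learner inside the error region of another follows \cite{Sim15,Han16a}. The lower bound uses a version of the convex-split lemma \cite{ADJ17}, and greedy fingerprints in the spirit of \cite{KW82}. That adaptive single-copy tests are limited by $\DM$ is known for two hypotheses \cite{Hay09}.

\subsection{Structure of the Paper}

Section \ref{sec:prelim} collects background. Section \ref{sec:model} defines the learning problem and the local growth function. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of Theorem \ref{thm:main}, and Section \ref{sec:outlook} lists open questions. The proofs of three technical lemmas and of the corollaries are in Appendix \ref{app}.

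\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from Quantum Information}

Hilbert spaces are finite-dimensional, measurements are POVMs with finitely many outcomes, and logarithms are natural. The relative entropy is $D(\rho\|\omega)=\tr[\rho(\ln\rho-\ln\omega)]$ if $\supp\rho\subseteq\supp\omega$, and $\infty$ otherwise. The measured relative entropy $\DM(\rho\|\omega)$ is the supremum, over measurements, of the relative entropy of the outcome distributions. We write $H(T|B)$ for conditional entropy and $I(T:B)$ for mutual information. We freely use data processing, lower semicontinuity of $D$, strong subadditivity, and operator monotonicity and concavity of the logarithm \cite{Wat18}.

For $Y>0$, a state $\tau$ and $s\in[0,1]$, define
\[
J_Y(X)=\int_0^\infty(Y+t)^{-1}X(Y+t)^{-1}\,\mathrm{d}t,\qquad
\Phi_{s,\tau}(X)=(1-s)X+s\tr[\tau X]\one .
\]
Both maps are completely positive. The map $J_Y$ is the derivative of the logarithm at $Y$, and $J_Y(Y)=\one$. The following consequences of known inequalities are derived in Appendix \ref{app}.

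\begin{lemma}\label{lem:tools}
\begin{enumerate}[(a)]
\item For $X,Y>0$ and a state $\xi$, we have $\tr[\xi(\ln X-\ln Y)]\le\ln\tr[\xi J_Y(X)]$.
\item Let $\sum_t|t\rangle\langle t|\otimes\xi_t$ be a state of a classical variable $T$ and a system $B$, with $\sum_t\xi_t>0$. If $F_t>0$ and $\sum_tF_t\le\one$, then $H(T|B)\le-\sum_t\tr[\xi_t\ln F_t]$.
\item Let $\tau=\bigotimes_i\tau_i$ be a positive definite product state, $s\in(0,1)$ and $\Phi=\bigotimes_i\Phi_{s,\tau_i}$. If $0\le E\le\one$ and $E\ne0$, then $\tr[\tau\ln\Phi(E)]\ge s^{-1}\ln\tr[\tau E]$.
\end{enumerate}
\end{lemma}

We also need the asymptotic equipartition property \cite{TCR09,Tom16}. If $\supp\rho\subseteq\supp\omega$, then there are states $\tilde\rho_\ell$ such that, as $\ell\to\infty$,
\begin{equation}\label{eq:AEP}
\|\tilde\rho_\ell-\rho^{\otimes\ell}\|_1\to0,\qquad
\tilde\rho_\ell\le e^{\ell D(\rho\|\omega)+o(\ell)}\,\omega^{\otimes\ell}.
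\end{equation}

\subsection{Tools from Learning Theory}\label{sec:learn}

Let $\mathcal{U}$ be a family of sets of VC-dimension at most $d$, and let $\mu_n$ be the empirical measure of $n\ge2$ independent samples from $\mu$. We make the usual measurability assumptions and use the following facts, where $c_0$ is an absolute constant. The first three can be found in \cite{BBL05}.

\begin{enumerate}[(V1)]
\item (Sauer--Shelah.) $\mathcal{U}$ has at most $(k+1)^d$ traces on a set of at most $k$ points.
\item With probability $1-\delta$, all $U\in\mathcal{U}$ satisfy $\mu(U)\le2\mu_n(U)+c_0(d\ln n+\ln(1/\delta))/n$.
\item If all $U\in\mathcal{U}$ lie in a fixed set $R$, then $\E\sup_U|\mu_n(U)-\mu(U)|\le c_0\sqrt{d\mu(R)/n}$. (Symmetrize, and apply the VC bound on Rademacher averages to the sample points in $R$.)
\item If classical labels are flipped independently with a fixed probability below $1/2$, then empirical risk minimization learns a class of VC-dimension $d$ to error $\eps$ with confidence $1-\delta$ from $C_0\eps^{-1}\ln(2/\eps)$ examples. Here $C_0$ depends only on $d$, $\delta$ and the noise rate. This follows from \cite[Eq.~(7)]{MN06} and Markov's inequality.
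\end{enumerate}

A class has \emph{infinite star number} \cite{HY15} if for every $n$ there are points $x_1,\dots,x_n$ and concepts $f_0,\dots,f_n$ such that, on these points, $f_i$ differs from $f_0$ exactly at $x_i$. Examples are intervals, and boxes, balls and halfspaces in dimension at least two. If the star number is finite, the logarithm in (V4) can be replaced by a constant \cite{Han16b}, see also \cite[Eq.~(3)]{ZH18}.

Finally, let $S_u$ be a random subset of a finite set $I$ that contains each element independently with probability $u\in(0,1)$. We write $S+i$ for $S\cup\{i\}$. For every real function $\chi$ on the subsets of $I$,
\begin{equation}\label{eq:russo}
\frac{\mathrm d}{\mathrm du}\E\chi(S_u)=\sum_{i\in I}\E\bigl[\chi(S_u+i)-\chi(S_u)\bigm|i\notin S_u\bigr].
\end{equation}

\section{Quantum Labels and the Local Growth Function}\label{sec:model}

Fix a class $\cF\subseteq\{0,1\}^{\cX}$ of VC-dimension $1\le d<\infty$ and states $\sigma_0\ne\sigma_1$, all known to the learner. For an unknown $f\in\cF$ and an unknown distribution $\mu$ on $\cX$, the learner receives independent instances $x_1,\dots,x_m\sim\mu$ and one copy of $\sigma_{f(x_1)}\otimes\dots\otimes\sigma_{f(x_m)}$. It performs a measurement, which may depend on the instances, and outputs a classical hypothesis $h:\cX\to\{0,1\}$, not necessarily in $\cF$.

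The number $m(\eps,\delta)$ is the least $m$ for which some learner achieves $\mu(h\ne f)\le\eps$ with probability at least $1-\delta$, for all $f$ and $\mu$. This is the realizable model of \cite{Car21}, where the risk carries the extra constant factor $\frac12\|\sigma_0-\sigma_1\|_1$. A single-copy learner measures each label at most once and on its own. It may choose the next label and its measurement using all instances, all earlier outcomes and private randomness.

Fact (V4) gives a single-copy \emph{baseline learner}, with output in $\cF$. Indeed, take a projector $P$ for which $p_b=\tr[P\sigma_b]$ satisfies $p_1>p_0$. The effect $\frac12(\one+P-\frac{p_0+p_1}2\one)$ turns either label into the correct bit with probability $\frac12+\frac{p_1-p_0}4$.

A \emph{typed family} is a nonempty family $\cA$ of subsets of a finite set $I=I_0\sqcup I_1$. We write $A_b=A\cap I_b$. For $w\in[0,\infty)^2$, its \emph{weighted entropy} is
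\[
\Lambda_w(\cA)=\max_\pi\max_{b\in\{0,1\}}\bigl\{w_bH(A_b)+w_{1-b}H(A_{1-b}|A_b)\bigr\},
\]
where $A$ is drawn from a distribution $\pi$ on $\cA$. This quantity is monotone and homogeneous in $w$. It is at most $w_{\max}\ln|\cA|$, where $w_{\max}=\max\{w_0,w_1\}$, with equality if $w_0=w_1$. Raising both weights by $\gamma$ raises it by at most $\gamma\ln|\cA|$.

There is a closed form. Suppose that $w_1\ge w_0$ and $w_1>0$, the other case being symmetric. Then $b=1$ is optimal, since the two expressions differ by $(w_1-w_0)I(A_0:A_1)$. It is optimal to take $A_0$ uniform given $A_1$, and the Gibbs variational principle gives
\begin{equation}\label{eq:closed}
\Lambda_w(\cA)=w_1\ln Z,\qquad Z=\sum_{P:\,N(P)\ge1}N(P)^{w_0/w_1},
\end{equation}
where $N(P)=|\{A\in\cA:A_1=P\}|$.

\begin{definition}[Local growth function]\label{def:growth}
For a finite $S\subseteq\cX$ and a \emph{center} $c\in\{0,1\}^S$, let $\cA(S,c,k)$ consist of those sets $\{x\in S:f(x)\ne c(x)\}$, $f\in\cF$, that have at most $k$ elements. Its types are $I_b=\{x\in S:c(x)=1-b\}$. Put
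\[
G_w(n,k)=\max_{|S|\le n,\ c}\Lambda_w(\cA(S,c,k)),\qquad G_w(n)=G_w(n,\ln n),
\]
where empty families are ignored.
\end{definition}

These families have VC-dimension at most $d$, so $G_w(n,k)\le w_{\max}d\ln(n+1)$. If the star number is infinite, then $G_w(n)\ge\min\{w_0,w_1\}\ln\lfloor n\rfloor$ for $n\ge3$.

\begin{example}[Sparse concepts]\label{ex:sparse}
Let $w_b=w_{\max}$, and let $\cF$ consist of the functions on $\mathbb{N}$ that take the value $b$ at most $d$ times. Its VC-dimension is $d$. The constant center $1-b$ shows that $G_w(n)=w_{\max}d\ln n+\mathcal{O}(1)$.
\end{example}

\begin{example}[Halfspaces]\label{ex:half}
For halfspaces in $\mathbb{R}^p$, $p\ge2$, we have $G_w(n)=w_{\max}\lfloor p/2\rfloor\ln n+\mathcal{O}(\ln\ln n)$. For the lower bound, any $\lfloor p/2\rfloor$ vertices of a cyclic polytope can be separated from the others by a hyperplane.

For the upper bound, choose one labeling in a given Hamming ball of radius $k$, realized strictly by a vector $v\in\mathbb{R}^{p+1}$. Map each point $x$ to $(x,1)/\langle v,(x,1)\rangle$. The images lie in a $p$-dimensional affine space. Every labeling in the ball differs from the chosen one on a set of at most $2k$ images that is cut off by a hyperplane. There are $\mathcal{O}(n^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil})$ such sets \cite{CS89}.
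\end{example}

In every class, local growth is witnessed by a simple structure.

\begin{definition}
A \emph{star tree} of depth $r\ge0$ consists of disjoint finite sets $X_1,\dots,X_r\subseteq\cX$, a further point $x_0$, types $b_1,\dots,b_r\in\{0,1\}$, and a nonempty set of paths $\mathcal{T}\subseteq X_1\times\dots\times X_r$ with two properties.
\begin{enumerate}[(i)]
\item For each $j$, all prefixes of length $j-1$ have the same number $M_j$ of extensions to a prefix of length $j$.
\item There is a center $c$ on $\{x_0\}\cup\bigcup_jX_j$, equal to $1-b_j$ on $X_j$, such that for every path $a$ some $f_a\in\cF$ differs from $c$ on this set exactly at $a_1,\dots,a_r$.
\end{enumerate}
Its \emph{size} is $\sum_j|X_j|$ and its \emph{value} is $\sum_jw_{b_j}\ln M_j$.
\end{definition}

\begin{lemma}\label{lem:tree}
Let $\cX$ be infinite and $\gamma>0$. There is an $r_{\max}$ such that, for all large $n$, some star tree has depth at most $r_{\max}$, size at most $n/2$, and value between $G_w(n\ln^2n,\ln^2n)-\gamma\ln n$ and $G_w(n)$.
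\end{lemma}

The proof is in Appendix \ref{app}. In particular,
\begin{equation}\label{eq:robust}
G_w(n\ln^2n,\ln^2n)=G_w(n)+o(\ln n).
\end{equation}
This also holds for finite $\cX$, where $G_w$ is bounded.

\section{The Sample Complexity Upper Bound}\label{sec:upper}

\subsection{Covering a Hidden Set}

For $b=0,1$, fix positive definite states $\rho_b\ne\omega_b$. In this subsection, $w_b=1/D(\rho_b\|\omega_b)$. Choose $C\ge1$ with $\rho_b\le C\omega_b$ for both $b$, and let $\Delta=\min_b\frac12\|\rho_b-\omega_b\|_1$.

Let $\cA$ be a typed family on $I$. For $i\in I_b$, write $\rho_{(i)}=\rho_b$, $\omega_{(i)}=\omega_b$ and $D_{(i)}=1/w_b$. A set $A\in\cA$ is encoded in the state
\[
\tau_A=\bigotimes_{i\in A}\rho_{(i)}\otimes\bigotimes_{i\in I\setminus A}\omega_{(i)}
\]
of a system $B$. We write $\tau_A^S$ for its marginal on the registers $B_S$ indexed by $S\subseteq I$, and $\PP_A$ for probabilities when $\tau_A$ is measured.

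\begin{theorem}\label{thm:cover}
For every $d$ and $\gamma\in(0,1)$ there is a $k_0$, depending only on $d$, $\gamma$ and the four states, with the following property. Let $k\ge k_0$, and let $\cA$ be a typed family of VC-dimension at most $d$ whose sets have at most $k$ elements. Then some measurement with outcome $\hat A\in\cA$ satisfies
\[
\PP_A\bigl[\,|A\setminus\hat A|>\Lambda_w(\cA)+\gamma k\,\bigr]\le\gamma\qquad\text{for all }A\in\cA.
\]
\end{theorem}

It is essential that $k_0$ does not depend on $|I|$, which will be exponential in $k$.

For a prior $\pi$ on $\cA$ and $S\subseteq I$, define
\begin{equation}\label{eq:BT}
\bar\tau^S=\sum_A\pi(A)\tau_A^S,\qquad M_A^S=J_{\bar\tau^S}\bigl(\pi(A)\tau_A^S\bigr).
\end{equation}
The operators $M^S_A$, $A\in\cA$, form a measurement $M^S$ on $B_S$. The next lemma says that a register is informative unless $M^S$ already predicts it.

\begin{lemma}\label{lem:step}
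Let $i\notin S$, let $\xi$ be a state of $B_S$, and let $z=\sum_{A\ni i}\tr[\xi M_A^S]$. Then
\[
D(\xi\otimes\rho_{(i)}\|\bar\tau^{S+i})-D(\xi\|\bar\tau^S)\ge\max\bigl\{D_{(i)}-Cz,\ 2\Delta^2(1-z)^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Drop the index $(i)$. Write $Y=\bar\tau^S=Y_1+Y_0$, where $Y_1$ collects the sets that contain $i$. Then $\bar\tau^{S+i}=Y_1\otimes\rho+Y_0\otimes\omega$. By Lemma \ref{lem:tools}(a), for all $\alpha_0,\alpha_1>0$,
\begin{equation}\label{eq:lin}
\tr\bigl[\xi\bigl(\ln(\alpha_1Y_1+\alpha_0Y_0)-\ln Y\bigr)\bigr]\le\ln\bigl(\alpha_1z+\alpha_0(1-z)\bigr).
\end{equation}
Since $\bar\tau^{S+i}\le(CY_1+Y_0)\otimes\omega$, operator monotonicity and \eqref{eq:lin} bound the increment from below by $D(\rho\|\omega)-\ln(Cz+1-z)\ge D(\rho\|\omega)-Cz$.

For the second bound, apply the Holevo--Helstrom measurement to register $i$. Its outcome distributions $p$ under $\rho$ and $q$ under $\omega$ are strictly positive and have total variation distance $\Delta$. By data processing and \eqref{eq:lin}, the increment is at least
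\[
\sum_yp_y\Bigl(\ln p_y-\tr\bigl[\xi\bigl(\ln(p_yY_1+q_yY_0)-\ln Y\bigr)\bigr]\Bigr)\ge D\bigl(p\,\|\,zp+(1-z)q\bigr).
\]
Pinsker's inequality finishes the proof.
\end{proof}

For the rest of the subsection, $\cA$ has VC-dimension at most $d$ and its sets have at most $k$ elements.

\begin{lemma}[A weak measurement]\label{lem:weak}
There is a measurement with outcome $A'\in\cA$ such that, for all $A\in\cA$ and $\theta\in(0,1)$,
\[
\bigl|\{i\in A:\PP_A[i\in A']<\theta\}\bigr|\le\Lambda_w(\cA)+2C\sqrt\theta\,w_{\max}k.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a prior of full support. The measurement $W^\pi$ draws $u$ uniformly from $(0,1)$, draws $S_u$, and applies $M^{S_u}$. Fix $A$. Let $q_i(u)$ be the probability that the outcome contains $i$, given $u$ and given $i\notin S_u$. Put $\bar q_i=\int_0^1q_i(u)\,\mathrm du$. Since $0\le q_i\le1$, the outcome of $W^\pi$ contains $i$ with probability at least
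\begin{equation}\label{eq:hit}
\int_0^1(1-u)q_i(u)\,\mathrm du\ge\tfrac12\bar q_i^{\,2}.
\end{equation}
The function $\chi(S)=D(\tau_A^S\|\bar\tau^S)$ is increasing and $\chi(\emptyset)=0$. Also $\chi(I)\le-\ln\pi(A)$, because $\bar\tau^I\ge\pi(A)\tau_A$. Integrating \eqref{eq:russo} and using Lemma \ref{lem:step}, we get
\begin{equation}\label{eq:budget}
\sum_{i\in Q}(D_{(i)}-C\bar q_i)\le-\ln\pi(A)\qquad\text{for every }Q\subseteq A.
\end{equation}

By symmetry, let $w_1\ge w_0$. In the notation of \eqref{eq:closed}, take $\pi(A)=N(A_1)^{w_0/w_1-1}/Z$. The law of $A_1$ is then $\pi_1(P)=N(P)^{w_0/w_1}/Z$. With probability $\frac12$ we apply $W^\pi$. Otherwise we apply $W^{\pi_1}$, defined for the family $\{A_1:A\in\cA\}$ on the registers $I_1$, and extend its outcome to a member of $\cA$.

Let $Q$ be the set in the statement. By \eqref{eq:hit}, each $i\in Q$ has $\bar q_i<2\sqrt\theta$ for the first measurement, and also for the second if $i\in I_1$. Hence \eqref{eq:budget} gives
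\begin{align*}
|Q_0|/w_0+|Q_1|/w_1&\le-\ln\pi(A)+2C\sqrt\theta\,k,\\
|Q_1|/w_1&\le-\ln\pi_1(A_1)+2C\sqrt\theta\,k.
\end{align*}
Add $w_0$ times the first line to $w_1-w_0$ times the second. The left side becomes $|Q|$. On the right the terms with $\ln N(A_1)$ cancel, which leaves $w_1\ln Z+2C\sqrt\theta\,w_1k$.
\end{proof}

Put $\Pi=(k+1)^d$ and $\lambda=(\ln\Pi)/k$, so that $\lambda\to0$ as $k\to\infty$. We now show that whatever a measurement finds in an independent copy of the data is almost determined by the original copy.

\begin{lemma}[Virtual repetition]\label{lem:virtual}
Let $\lambda\le1/4$, and let $(W_{A'})_{A'\in\cA}$ be any measurement. Draw $A$ from any prior and prepare $B$ in the state $\tau_A$. Let $A'$ be the outcome of the measurement on a second copy of $\tau_A$, and let $T=A\cap A'$. Then
\[
H(T|B)\le(C+3)\sqrt\lambda\,k.
\]
\end{lemma}

\begin{proof}
For each value $t$ that $T$ takes, let $E_t$ be the sum of the $W_{A'}$ over those $A'$ on which $t$ is a trace of $\cA$. Two applications of (V1), to $A'$ and to $A$, give
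\[
\sum_tE_t\le\Pi\,\one,\qquad H(T|A)\le\ln\Pi.
\]
Moreover, $0\le E_t\le\one$ and $\tr[\tau_AE_t]\ge\PP[T=t|A]$.

Let $s=\sqrt\lambda$ and $\Psi=\bigotimes_{i\in I}\Phi_{s,\omega_{(i)}}$. This map is unital and does not depend on $A$. So the operators $F_t=\Psi(E_t)/\Pi$, which are positive definite, sum to at most $\one$.

Fix $A$, and let $\Phi^A$ be the map of Lemma \ref{lem:tools}(c) for the state $\tau_A$ and the parameter $s/C$. We compare $\Psi$ with $\Phi^A$ one register at a time. For $i\in A$, the map
\[
\Phi_{s,\omega_{(i)}}-(1-s)\Phi_{s/C,\rho_{(i)}}
\]
is completely positive, since $\rho_{(i)}\le C\omega_{(i)}$. For $i\notin A$, we have $\Phi_{s,\omega_{(i)}}=\Phi_{s/C,\omega_{(i)}}\circ\Phi_{s',\omega_{(i)}}$ for some $s'\in[0,1]$. Let $E_t'$ result from applying $\Phi_{s',\omega_{(i)}}$ to $E_t$ at all $i\notin A$. Then $0\le E'_t\le\one$, $\tr[\tau_AE'_t]=\tr[\tau_AE_t]$, and
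\[
\Psi(E_t)\ge(1-s)^k\,\Phi^A(E_t').
\]
Note that the registers outside $A$ cause no loss. Operator monotonicity and Lemma \ref{lem:tools}(c) yield
\[
-\tr[\tau_A\ln F_t]\le\ln\Pi+2sk-\frac Cs\ln\PP[T=t|A].
\]
Average over $(A,T)$. As $T$ and $B$ are independent given $A$, Lemma \ref{lem:tools}(b) gives $H(T|B)\le\lambda k+2sk+C\lambda k/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
We may assume $\Lambda_w(\cA)\le k$. Let $\beta=\gamma/8$. Choose $\theta\in(0,1)$ with $4C\sqrt\theta\,w_{\max}\le\gamma/4$, and an integer $r$ with $(1-\theta)^r\le\gamma^2/4$.

\emph{Step 1: the core of a set.} Erasing each register with probability $\beta$ replaces $\rho_b$ and $\omega_b$ by $(1-\beta)\rho_b\oplus\beta$ and $(1-\beta)\omega_b\oplus\beta$. These states are positive definite, admit the same constant $C$, and have weights $w/(1-\beta)$. Let $W$ be the measurement of Lemma \ref{lem:weak} for the erased states. Let $\core(A)$ be the set of $i\in A$ that $W$ finds with probability at least $\theta$. Then
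\begin{equation}\label{eq:core}
|A\setminus\core(A)|\le\frac{\Lambda_w(\cA)}{1-\beta}+\frac{\gamma k}4\le\Lambda_w(\cA)+\frac{\gamma k}2 .
\end{equation}
We will construct, for every prior $\pi$, a measurement with
\begin{equation}\label{eq:goal}
\E|\core(A)\setminus\hat A|\le\gamma^2k/2.
\end{equation}
The core does not depend on $\pi$. So the left side is bilinear in the prior and the POVM, and both range over compact convex sets. By the minimax theorem, one measurement then satisfies \eqref{eq:goal} for every fixed $A$. The theorem follows from \eqref{eq:core} and Markov's inequality.

\emph{Step 2: repetitions.} Fix $\pi$ and draw $A\sim\pi$. Let $T_1,\dots,T_r$ be the parts of $A$ found by $W$ on $r$ further, independently erased copies of $\tau_A$. Let $V=T_1\cup\dots\cup T_r$. Then $V\subseteq A$ and
\begin{equation}\label{eq:coreV}
\E|\core(A)\setminus V|\le(1-\theta)^rk\le\gamma^2k/4.
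\end{equation}
Let $B'$ be the erased version of $B$. Strong subadditivity and Lemma \ref{lem:virtual}, applied to the erased states, give
\[
H(V|B')\le\sum_{j=1}^rH(T_j|B')\le\eta k,\qquad\eta=r(C+3)\sqrt\lambda .
\]
Put $\chi(S)=I(V:B_S)$, which is at most $H(V)$. The system $B'$ consists of a random set $S_{1-\beta}$ and the registers in it. Hence $\E\chi(S_{1-\beta})=I(V:B')\ge H(V)-\eta k$. By the mean value theorem, the derivative of $\E\chi(S_u)$ is at most $2\eta k/\beta$ at some $u\in[1-\beta,1-\beta/2]$. Fix this $u$ and let $S=S_u$. Multiplying \eqref{eq:russo} by $1-u\le\beta$, we obtain
\begin{equation}\label{eq:flat}
\E\sum_{i\notin S}\bigl(\chi(S+i)-\chi(S)\bigr)\le2\eta k.
\end{equation}

\emph{Step 3: the measurement.} Draw $S$, and let $\hat A$ be the outcome of $M^S$ for the prior $\pi$. This uses only the one copy $B$. With $\xi_V=\E[\tau_A|V]$, we have $\chi(S)=\E_VD(\xi_V^S\|\bar\tau^S)$. Each term of this average increases with $S$. If $i\in V\setminus S$, then $\xi_V^{S+i}=\xi_V^S\otimes\rho_{(i)}$, because $V\subseteq A$. Thus \eqref{eq:flat} and Lemma \ref{lem:step} give
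\[
\Delta^2\,\E\sum_{i\in V\setminus S}\PP[i\notin\hat A\mid V,S]^2\le\eta k.
\]
Since $|V|\le k$, the Cauchy--Schwarz inequality yields $\E|(V\setminus\hat A)\setminus S|\le k\sqrt\eta/\Delta$.

It remains to include the points in $S$. Given $V$, there are at most $\Pi$ sets $Q$ of the form $V\setminus A'$ with $A'\in\cA$, and $S$ is independent of $V$. Hoeffding's maximal inequality gives
\[
\E\max_Q\bigl((1-u)|Q|-|Q\setminus S|\bigr)\le\sqrt{k\ln\Pi/2}\le k\sqrt\lambda .
\]
Taking $Q=V\setminus\hat A$ and using $1-u\ge\beta/2$, we find
\[
\E|V\setminus\hat A|\le\frac2\beta\Bigl(\frac{\sqrt\eta}\Delta+\sqrt\lambda\Bigr)k.
\]
For large $k$ this is at most $\gamma^2k/4$. Together with \eqref{eq:coreV}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The Learning Strategy}

We now prove the upper bounds of Theorem \ref{thm:main}. Let $w$ be as in \eqref{eq:weights}, let $L=\ln(1/\eps)$, and let $G=G_w(1/\eps)=\mathcal{O}(L)$. Fix $\gamma\in(0,1/4)$. Implicit constants may depend on $\gamma$, $\delta$, $d$ and the states, but not on $\mu$, $f$ or $\eps$.

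Let $\mathcal{N}$ be a depolarizing channel, and put $\rho_b=\mathcal{N}(\sigma_b)$ and $\omega_b=\mathcal{N}(\sigma_{1-b})$. By lower semicontinuity, for sufficiently small positive noise these positive definite states have weights $w'_b\le w_b+\gamma/(2d)$. Let $C_0$ be the constant of the baseline learner for confidence $1-\delta/4$, and set
\[
K=\max\{2,C_0/\gamma\},\qquad n=\Bigl\lceil\frac{G+2\gamma L}{(1-2\gamma)\eps}\Bigr\rceil,\qquad k=\lceil2K\eps n\rceil .
\]
Then $n=\Theta(L/\eps)$ and $k=\Theta(L)$.

\begin{tcolorbox}[title={Covering strategy},breakable]
\begin{enumerate}
\item Run the baseline learner with accuracy $K\eps$. Call its output $c\in\cF$.
\item Take $n$ new examples and apply $\mathcal{N}$ to their labels. Let $I_b=\{i:c(x_i)=1-b\}$. Let $\cA$ consist of the sets $\{i:g(x_i)\ne c(x_i)\}$, $g\in\cF$, of size at most $k$. Apply the measurement of Theorem \ref{thm:cover}, choose $g\in\cF$ that realizes its outcome $\hat A$, and put $U=\{g\ne c\}$.
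\item Take $\mathcal{O}(1/\eps)$ new examples and run the baseline learner on those that fall in $U$. Call its output $g'$.
\item Output the hypothesis $h$ that equals $g'$ on $U$ and $c$ elsewhere.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Step (1) uses at most $\gamma L/\eps+1$ examples. With probability $1-\delta/4$, the region $R=\{c\ne f\}$ has $\mu(R)\le K\eps$. Condition on such a $c$.

In step (2), let $A=\{i:x_i\in R\}$. By Chebyshev's inequality, $|A|\le k$ with probability $1-o(1)$. In that case $A\in\cA$, and the labels are in the state $\tau_A$. Merging repeated instances does not change $\Lambda_w(\cA)$, so \eqref{eq:robust} gives $\Lambda_w(\cA)\le G_w(n,k)\le G+o(L)$. Since $\ln|\cA|\le2dL$ for small $\eps$, we get $\Lambda_{w'}(\cA)\le G+\gamma L+o(L)$. As $k\to\infty$, we may use Theorem \ref{thm:cover} with a tolerance that tends to zero. Thus, with probability $1-o(1)$,
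\[
\mu_n(R\setminus U)=\frac{|A\setminus\hat A|}n\le\frac{G+2\gamma L}n\le(1-2\gamma)\eps.
\]
Apply (V3) to the sets $R\cap\{g=c\}$, $g\in\cF$. The expected deviation is $\mathcal{O}(\eps/\sqrt L)$. Therefore $\mu(R\setminus U)\le(1-\gamma)\eps$ with probability $1-o(1)$. Also $\mu_n(U)\le k/n$. By (V2), there is a constant $K'\ge1$ such that $\mu(U)\le K'\eps$ with probability $1-\delta/4$.

In step (3) we need $\mu(U\cap\{g'\ne f\})\le\gamma\eps$. This is automatic if $\mu(U)\le\gamma\eps$. Otherwise it suffices to learn $f$ to the constant accuracy $\gamma/K'$ under $\mu(\cdot|U)$. That takes a constant number of examples in $U$, so $\mathcal{O}(1/\eps)$ examples suffice with probability $1-\delta/4$.

For small $\eps$, all these events hold together with probability at least $1-\delta$, and then $\mu(h\ne f)\le\eps$. The total number of examples is
\[
\frac1\eps\Bigl(\frac{G+2\gamma L}{1-2\gamma}+\gamma L+\mathcal{O}(1)\Bigr).
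\]
Since $G=\mathcal{O}(L)$ and $\gamma$ is arbitrary, this proves the bound on $m$.

For $\msc$, replace $w$ by $w^{\mathrm{sc}}$. In step (2), measure each label in $I_b$ with a POVM that nearly attains $\DM(\sigma_b\|\sigma_{1-b})$, and add a little uniform noise to the outcome. This gives diagonal positive definite states $\rho_b,\omega_b$ with weights $w'_b\le w_b^{\mathrm{sc}}+\gamma/(2d)$. On diagonal states, the measurement of Theorem \ref{thm:cover} is classical post-processing. The rest of the proof is unchanged.
\end{proof}

\section{The Sample Complexity Lower Bound}\label{sec:lower}

We first state that one of $M$ blocks can be neither detected nor located below the Stein threshold. Let $\rho\ne\omega$ satisfy $\supp\rho\subseteq\supp\omega$. Consider finitely many registers in a product state, among them $M$ disjoint blocks whose registers are all in the state $\omega$. Fix a measurement, and let $P_0$ be the law of its outcome. Let $P_a$, $1\le a\le M$, be the law when the registers of block $a$ are changed to $\rho$.

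\begin{lemma}\label{lem:block}
Let $\gamma\in(0,1)$. Put $D^*=D(\rho\|\omega)$, or $D^*=\DM(\rho\|\omega)$ if the measurement is single-copy. Let $\varphi$ be the fraction of blocks with more than $(1-\gamma)(\ln M)/D^*$ registers. There is a sequence $\zeta_M\to0$, depending only on $\rho$, $\omega$ and $\gamma$, such that:
\begin{enumerate}[(a)]
\item $\bigl\|\frac1M\sum_aP_a-P_0\bigr\|_1\le\zeta_M+2\varphi$.
\item If the outcome determines a list $\mathcal{L}$ of at most $q\ge1$ blocks, then $\frac1M\sum_aP_a[a\in\mathcal{L}]\le q\zeta_M+2\varphi$.
\end{enumerate}
\end{lemma}

The proof, a truncated second moment argument, is in Appendix \ref{app}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We treat both kinds of learner at once, writing $w$ for the appropriate weights. Again let $L=\ln(1/\eps)$ and $G=G_w(1/\eps)$. We may assume that $\cX$ is infinite. Fix $\gamma\in(0,1/4)$, and take the star tree of Lemma \ref{lem:tree} for $n=1/\eps$.

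Call level $j$ \emph{active} if $w_{b_j}>0$ and $\ln M_j\ge\gamma L/r_{\max}$. The sum $G'$ of $w_{b_j}\ln M_j$ over the active levels satisfies
\[
G-(1+w_{\max})\gamma L\le G'\le G.
\]
As $\gamma$ is arbitrary, it suffices to show that every learner with $m\le(1-3\gamma)G'/\eps$ examples succeeds with probability $o(1)$ on some instance. We may assume that some level is active.

Give each point of an active level $X_j$ the mass
\[
\mu_j=(1+\gamma)\,\eps\,\frac{w_{b_j}\ln M_j}{G'} .
\]
Then $\mu_j\le2\eps$, and $\mu_j=\Omega(\eps)$ because $G'=\mathcal{O}(L)$. The tree has size at most $1/(2\eps)$, so these masses sum to at most one. Put the remaining mass on $x_0$. Draw a uniformly random path $a$ and let the target be $f_a$. It differs from the center $c$ on mass exactly $(1+\gamma)\eps$.

A hypothesis $h$ with error at most $\eps$ must differ from $c$ at $a_j$ for some active $j$. It also differs from $c$ on mass at most $3\eps$, hence on at most $q=\mathcal{O}(1)$ points of active levels. Let $\mathcal{L}$ be the set of points of active levels where $h\ne c$ if there are at most $q$ of them, and let $\mathcal{L}=\emptyset$ otherwise. The depth is bounded, so it suffices to show that $\PP[a_j\in\mathcal{L}]=o(1)$ for each active $j$.

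The \emph{block} of a point is the set of labels whose instance is that point. At an active level $l$, its size is binomial with mean $m\mu_l\le(1-2\gamma)w_{b_l}\ln M_l$. By Chebyshev's inequality, it exceeds $(1-\gamma)w_{b_l}\ln M_l$ with probability $o(1)$. Thus $\E\varphi=o(1)$ for the $M_l$ blocks that belong to the extensions of any given prefix.

Condition on the instances. For the active levels $l>j$, in decreasing order, replace the labels in the block of $a_l$ by the center label $\sigma_{1-b_l}$. When level $l$ is treated, the state no longer depends on $a_{l+1},\dots,a_r$. Given $a_1,\dots,a_{l-1}$, the point $a_l$ is uniform among $M_l$ choices, and $\{a_j\in\mathcal{L}\}$ is a fixed event. So Lemma \ref{lem:block}(a), with $\rho=\sigma_{b_l}$ and $\omega=\sigma_{1-b_l}$, shows that the replacement changes the probability of this event by at most $\zeta_{M_l}+2\varphi$.

After all replacements, condition on $a_1,\dots,a_{j-1}$. Lemma \ref{lem:block}(b) bounds the probability of $\{a_j\in\mathcal{L}\}$ by $q\zeta_{M_j}+2\varphi$. The branching numbers of active levels tend to infinity. Averaging over the instances and the prefixes gives $\PP[a_j\in\mathcal{L}]=o(1)$.
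\end{proof}

\begin{remark}\label{rem:caro}
The realizable bound of \cite{Car21} rests on the claim, in its Appendix D, that $\mathcal{O}(1/\eps)$ examples suffice under classical label noise. Theorem \ref{thm:main} contradicts this already for singletons, and the classical obstruction goes back to \cite{MN06}. The induction in \cite{Car21} transfers a guarantee for the base learner, run on the examples in an error region, to hypotheses trained on larger samples. This step is valid for the consistent hypotheses of \cite{Han16a}, but not for minimizers of noisy disagreement.

For non-orthogonal pure labels, the order claimed in \cite{Car21} is correct by Corollary \ref{cor:dich}, but it needs a different measurement. The Holevo--Helstrom outcomes are commuting labels of full support, and so they incur the factor $\ln(1/\eps)$ for every class of infinite star number.
\end{remark}

\section{Conclusion and Outlook}\label{sec:outlook}

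To leading order, the sample complexity of realizable learning with two quantum labels depends on the class only through its local growth function, and on the labels only through their two relative entropies. Restricting the learner to single-copy measurements replaces these by the measured relative entropies. We leave the following questions open.
\begin{itemize}
\item Which quantity replaces the relative entropy when $\delta$ decays polynomially in $\eps$? The quantum Hoeffding bound is a natural candidate.
\item Is there a formula that is tight up to universal constants when the label states may vary with $\eps$?
\item For which classes can the optimal constant be attained by efficient measurements?
\item Can it be attained when the learner knows only some measurement that distinguishes the labels, but not the labels themselves?
\end{itemize}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:tools}]
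(a) For $\alpha>0$, operator concavity gives $\ln(X/\alpha)\le\ln Y+J_Y(X)/\alpha-\one$. Take the expectation in $\xi$ and choose $\alpha=\tr[\xi J_Y(X)]$.

(b) Let $\xi=\sum_t\xi_t$. Klein's inequality and the Golden--Thompson inequality give
\[
\tr[\xi_t(\ln\xi_t-\ln\xi-\ln F_t)]\ge\tr\xi_t-\tr e^{\ln\xi+\ln F_t}\ge\tr\xi_t-\tr[\xi F_t].
\]
Summed over $t$, the right side is nonnegative, and the left side is $-H(T|B)-\sum_t\tr[\xi_t\ln F_t]$.

(c) For $X>0$, write $\|X\|_p=\bigl(\tr[(\tau^{1/(2p)}X\tau^{1/(2p)})^p]\bigr)^{1/p}$. Suppose first that all $\tau_i$ are equal. The tensorized reverse hypercontractivity theorem of \cite{BDR20} states that
\[
\|\Phi(X)\|_p\ge\|X\|_q\qquad\text{if }p\le q<1\text{ and }1-s\le\frac{1-q}{1-p}.
\]
Since $\Phi(E)>0$, we may assume $E>0$ by continuity. Let $Y=\Phi(E)$, let $\alpha>0$ be small, and take $p=-\alpha$ and $q=1-(1+\alpha)(1-s)\in(0,1)$. The Araki--Lieb--Thirring inequality and Jensen's inequality give
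\[
\|E\|_q^q\ge\tr[\tau E^q]\ge\tr[\tau E],\qquad
\|Y\|_{-\alpha}^{-\alpha}\ge\tr[\tau Y^{-\alpha}]\ge e^{-\alpha\tr[\tau\ln Y]}.
\]
Hence $\tr[\tau\ln Y]\ge\ln\|Y\|_{-\alpha}\ge q^{-1}\ln\tr[\tau E]$. Now let $\alpha\to0$.

For $n$ unequal factors, apply the case just proved to $n$ copies of $\tau$. Let $E$ act on the $i$-th factor of the $i$-th copy, $1\le i\le n$, and as the identity elsewhere. On such operators, $\Phi_{s,\tau}^{\otimes n}$ acts as $\bigotimes_i\Phi_{s,\tau_i}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
If $w=0$, the tree of depth zero works. So by symmetry let $w_1\ge w_0$ and $w_1>0$. Put $k=\ln^2n$, $\eta=\gamma/(4dw_1)$, $t=n^\eta$ and $r_{\max}=\lceil4d/\eta\rceil$. Let $\cA=\cA(S,c,k)$ attain $G_w(nk,k)$. Then $|\cA|\le n^{2d}$ for large $n$.

Sort the terms of \eqref{eq:closed} by the dyadic range of $N(P)$ and keep the range that contributes most. After discarding some sets, we have a subfamily in which $A_1$ takes $M$ values, each with exactly $N$ completions $A_0$, and
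\begin{equation}\label{eq:MN}
w_1\ln M+w_0\ln N\ge G_w(nk,k)-\mathcal{O}(\ln\ln n).
\end{equation}

\emph{Fingerprints.} Let $\mathcal{Q}$ be a family of at most $n^{2d}$ sets of size at most $k$, of VC-dimension at most $d$. We assign to each $Q\in\mathcal{Q}$ a subset $\phi$ of size at most $2d/\eta$, so that no subset is used more than $(tk+1)^d$ times.

Write $\mathcal{Q}_\phi$ for the members that contain $\phi$. Start with $\phi=\emptyset$. While some $x\in Q$ has $|\mathcal{Q}_{\phi+x}|<|\mathcal{Q}_\phi|/t$, add it to $\phi$. Since $Q\in\mathcal{Q}_\phi$ throughout, this stops within $2d/\eta$ steps. At the end, $Q$ is contained in $\{x:|\mathcal{Q}_{\phi+x}|\ge|\mathcal{Q}_\phi|/t\}$. This set depends only on $\phi$ and has at most $tk$ elements by double counting. So (V1) proves the claim.

Apply this to the $M$ values of $A_1$, and keep one value per fingerprint. For each kept value, do the same with its completions. Then keep only the most frequent pair $(r',r'')$ of fingerprint sizes, and put $r=r'+r''\le r_{\max}$. This leaves $\Omega(MN(tk+1)^{-2d})$ sets. Each is identified by a tuple $(a_1,\dots,a_r)$ of its elements that lists the two fingerprints in turn. The first $r'$ entries have type $1$ and determine $A_1$. The others have type $0$. If $r=0$, only one set remains, and the tree of depth zero works by \eqref{eq:MN}. So let $r\ge1$.

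\emph{Isolating the fingerprints.} Independently, put each point of $S$ into $X_j$ with probability $p=1/(4rk)$ for each $j\le r$, and discard it otherwise. A set \emph{survives} if $a_j\in X_j$ for all $j$ and all its other elements are discarded. This has probability at least $p^r(1-\frac1{4k})^k\ge\frac34p^r$. The expected number of retained points is at most $n/4$, so more than $n/2$ are retained with probability $e^{-\Omega(n)}$. Hence, for some outcome, at most $n/2$ points are retained and at least a fraction $p^r/2$ of the sets survive.

Remove the points that no survivor uses, so that each $X_j$ has a single type. Choose a concept for each survivor and a point $x_0\notin S$. Keep at least half of the survivors so that their concepts agree at $x_0$.

\emph{Making the tree regular.} For $j=r,\dots,1$, sort the prefixes of length $j-1$ by the dyadic range of their number of extensions. Keep the range that carries the most paths, and trim its prefixes to a common number $M_j$ of extensions. At this stage all prefixes of length $j$ carry equally many paths, so the step loses a factor $\mathcal{O}(\ln n)$.

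The result is a star tree with $\prod_jM_j\ge MNn^{-3d\eta}$ for large $n$. Each prefix of length $r'$ lies on at most $N$ paths, so $\prod_{j\le r'}M_j\ge Mn^{-3d\eta}$. Its value is therefore
\[
(w_1-w_0)\ln\prod_{j\le r'}M_j+w_0\ln\prod_{j\le r}M_j\ge w_1\ln M+w_0\ln N-3d\eta w_1\ln n .
\]
With \eqref{eq:MN}, this is the required lower bound. Finally, the value equals $w_1H(A_1)+w_0H(A_0|A_1)$ for the set $A=\{a_1,\dots,a_r\}$ of a uniformly random path. So it is at most $G_w(n)$ once $r_{\max}\le\ln n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $\ell=\lfloor(1-\gamma)(\ln M)/D^*\rfloor$ and $\kappa=M^{1-\gamma/2}$. Call a block \emph{small} if it has at most $\ell$ registers. For large $M$ we construct probability distributions $\tilde P_a$, equal to $P_0$ for blocks that are not small, such that
\begin{equation}\label{eq:trunc}
\tilde P_a\le\kappa P_0,\qquad\Bigl\|\frac1M\sum_a\tilde P_a-P_0\Bigr\|_1\le\sqrt{\kappa/M},
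\end{equation}
and $\|P_a-\tilde P_a\|_1=o(1)$ uniformly over small blocks. Then (a) follows from the triangle inequality, and (b) from $\sum_a\tilde P_a[a\in\mathcal{L}]\le\kappa q$.

\emph{Arbitrary measurements.} Let $\tau_0$ be the state that gives $P_0$. By \eqref{eq:AEP}, $\tilde\rho_\ell\le\kappa\omega^{\otimes\ell}$ for large $M$. For a small block $a$, let $\tilde\tau_a$ arise from $\tau_0$ by putting a marginal of $\tilde\rho_\ell$ on that block. For other blocks let $\tilde\tau_a=\tau_0$. Let $\tilde P_a$ be the resulting outcome law. Only the second claim in \eqref{eq:trunc} needs proof.

On the support of $\tau_0$, put $\langle X,Y\rangle=\tr[X\tau_0^{-1/2}Y\tau_0^{-1/2}]$ for Hermitian $X,Y$. H\"older's inequality gives $\|X\|_1^2\le\langle X,X\rangle$. The operators $\tilde\tau_a-\tau_0$ are orthogonal for this inner product, because the blocks are disjoint and $\tau_0$ is a product state. Each has squared norm at most $\kappa$, because $\tilde\tau_a\le\kappa\tau_0$. So their average has squared norm at most $\kappa/M$.

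\emph{Single-copy measurements.} Choose $C\ge1$ with $\rho\le C\omega$. Let $Z_a$ be the running likelihood ratio of $P_a$ to $P_0$. It is a martingale under $P_0$. It changes only when a register of block $a$ is measured, and then grows by a factor of at most $C$. For a small block, let $\tilde Z_a$ be $Z_a$ stopped when it first exceeds $\kappa/C$. For other blocks let $\tilde Z_a=1$. Let $\tilde P_a$ have the final value of $\tilde Z_a$ as its density with respect to $P_0$.

Then $\tilde Z_a\le\kappa$. For $a\ne a'$, the two martingales never change in the same step, so their product is a martingale. Hence the final values are uncorrelated under $P_0$, with mean one and variance at most $\kappa$. This proves \eqref{eq:trunc}.

The laws $P_a$ and $\tilde P_a$ agree on all transcripts without stopping. So $\|P_a-\tilde P_a\|_1$ is at most twice the $P_a$-probability of stopping. Under $P_a$, the process $\ln Z_a$ has at most $\ell$ increments. Each has conditional mean at most $D^*$. Its conditional second moment is at most $\ln^2C+1$, since $x\ln^2x\le1$ on $[0,1]$. Stopping requires the centered process to exceed $\frac\gamma2\ln M-\ln C$. By Kolmogorov's inequality for martingales, this has probability $\mathcal{O}(1/\ln M)$.
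\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vc}]
We have $w_{\max}=1/D_{\min}$. Combine Theorem \ref{thm:main} with the bound $G_w(n)\le w_{\max}d\ln(n+1)$ and Examples \ref{ex:sparse} and \ref{ex:half}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adv}]
Here $G_w(n)=\Theta(\ln n)$. Since $G_w$ is monotone and homogeneous in $w$, Theorem \ref{thm:main} gives
\[
\liminf_{\eps\to0}\frac{\msc(\eps,\delta)}{m(\eps,\delta)}\ge\min_b\frac{D(\sigma_b\|\sigma_{1-b})}{\DM(\sigma_b\|\sigma_{1-b})}.
\]
The right side exceeds one for positive definite states that do not commute \cite{BFT17}.

Now take two qubit states whose Bloch vectors have length $t\in(0,1)$ and enclose an angle $\alpha$. In both directions, $D=t\artanh(t)(1-\cos\alpha)$. Classical relative entropy is at most the $\chi^2$-divergence. After any measurement, the latter is at most $\sum_{i,j}2|(\sigma_1-\sigma_0)_{ij}|^2/(\lambda_i+\lambda_j)$, computed in an eigenbasis of the second argument with eigenvalues $\lambda_i$ \cite{BC94}. Thus, in both directions,
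\[
\DM\le t^2\sin^2\alpha+\frac{t^2(1-\cos\alpha)^2}{1-t^2}.
\]
Hence $\liminf_{\alpha\to0}D/\DM\ge\artanh(t)/(2t)$, which is unbounded as $t\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
If one support contains the other, then $D_{\min}<\infty$, and Corollary \ref{cor:vc} rules out the bound. Otherwise we use unambiguous state discrimination. Let $Q_b$ be the projector onto $\ker\sigma_{1-b}$. Then $p_b=\tr[Q_b\sigma_b]>0$. With $p=\min\{p_0,p_1\}$, the effects $pQ_b/(2p_b)$ sum to at most $\one$. They reveal the label without error with probability $p/2$, whichever label it is. The revealed examples are therefore noiseless samples from $\mu$, and $\mathcal{O}((d+\ln(1/\delta))/\eps)$ of them suffice \cite{Han16a}. By a Chernoff bound, obtaining them costs a factor $\mathcal{O}(1/p)$.
\end{proof}

\end{document}
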